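# Nearly Optimal Polynomial-Time Bounds on Linear Causal Effects from Known Noise Floors, when Controls are Unknown and Confounders are Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

We study acyclic linear structural causal models in which each of $d$ observed variables has a private noise with variance at least a known floor. The graph is unknown, and hidden confounding is unrestricted. The effects compatible with a covariance matrix then form a union over up to $d!$ causal orderings. We give an algorithm that, in $O(d^4)$ operations, returns an interval containing all of them that is at most $9d$ times as long as the shortest such interval. No condition on faithfulness, sparsity, edge strengths or the condition number is needed. The exponent is optimal: a factor $d^{1-\eta}$ is NP-hard for every $\eta>0$. Given a bound on the kurtosis, the algorithm yields confidence intervals with finite-sample coverage, and their length is $O_p(n^{-1/2})$ at each fixed unconfounded model whose noise variances equal the floors. If hidden confounders are instead ruled out, while the variances are still only bounded below, even a factor $2^{d^{1-\eta}}$ is NP-hard.

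## 1 Introduction

An analyst who estimates a causal effect by regression relies on two things: that the chosen control variables are valid, and that no common cause has gone unrecorded. Hult and Zachariah (2021) proposed a way to dispense with the first when the noise variances of a linear structural causal model (SCM) are known. Their confidence interval requires every confounder to be observed. It is also built on the global minimizer of a nonconvex program, which they approach by local search. This paper asks what can be guaranteed in polynomial time when the analyst can rely on neither condition.

We observe $n$ independent copies of a zero-mean vector $v=(x,y,z^\top)^\top\in\mathbb R^d$ with covariance $S$. The parameter of interest is the average causal effect

$$\boxed{\gamma=\frac{\partial}{\partial x}\,\mathbb E[y\mid \mathrm{do}(x)]}$$

Besides linearity and acyclicity, we assume only a known floor on the variance of each variable's private noise. Hidden causes must then fit into whatever residual variance lies above the floors. This confines $\gamma$ to a compact set $\Gamma(S)$, whose diameter we denote by $\Delta(S)$. The difficulty is that the residual variances, and with them both the controls and the room for confounding, depend on the unknown causal ordering.

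**Example: No valid control variables.** Add a hidden cause $h$ of variance $\theta$ to the collider example of Hult and Zachariah:

$$z_2=e_4,\qquad x=z_2+h+e_1,\qquad y=z_2+h+e_2,\qquad z_1=x+y+e_3. \tag{1}$$

The noises have unit variance, and $\gamma=0$. When $\theta>0$, all four subsets of $\{z_1,z_2\}$ give a biased regression coefficient. From $S$ and the floors alone, the method below returns $[0,\,2\theta/(1+\theta)]$. Both endpoints are compatible with $S$, and the interval collapses to the true effect when $\theta=0$.

**Contribution and related work.** We determine, up to a factor $d^{o(1)}$, how well $\Gamma(S)$ can be enclosed in polynomial time.

- An interval of length at most $9d\,\Delta(S)$ that contains $\Gamma(S)$ can be computed for every $S$ compatible with the model (Theorem 4). Under a kurtosis bound it gives a finite-sample confidence interval (Theorem 3).
- The factor cannot be improved to $d^{1-\eta}$ unless $\mathrm P=\mathrm{NP}$. The same limit applies to confidence intervals computed from samples, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 7).
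- Ruling out hidden confounders, with variances still only bounded below, gives a smaller set that is exponentially harder to approximate (Theorem 8). The same proof covers the range of a regression coefficient over all sets of controls, as in extreme bounds analysis (Leamer, 1983). Knaeble et al. (2024) compute that range by branch and bound.

Without hidden variables, equal or known noise variances identify the graph (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). It can then be found by eliminating variables according to the diagonal of the precision matrix (Ghoshal and Honorio, 2018; Chen et al., 2019), and our algorithm begins with such an elimination. Strieder and Drton (2023) account for uncertainty about the graph by searching over orderings. Zhao (2026) studies the shortest honest intervals over a family of candidate graphs. Both assume that there are no hidden confounders.

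Other work permits hidden confounders by using non-Gaussianity (Tramontano et al., 2024) or sparsity (Yu and Honorio, 2026; Asiaee et al., 2026). Sensitivity analysis bounds the bias for a given regression or graph (Cinelli et al., 2019; Cinelli and Hazlett, 2020). For a single ordering, our bounds have the product form familiar from that literature. The new step is to control all orderings at once by examining only polynomially many sets of variables.

## 2 Problem Formulation

### 2.1 Model Class

Let

$$v=W^\top v+u+e, \tag{2}$$

where $W$ is the weighted adjacency matrix of an unknown directed acyclic graph. The private noise $e$ has a known, diagonal, positive definite covariance. The vector $u$ has mean zero and is uncorrelated with $e$, and its covariance is unknown and arbitrary. After rescaling the variables we take $\operatorname{Cov}[e]=I$.

Eliminating any number of unobserved nodes from an acyclic linear SCM gives a model of the form (2). Private noise in excess of a floor can be moved into $u$, so lower bounds on the variances suffice. The model of Hult and Zachariah is the case $u=0$.

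### 2.2 Target Quantity

Put $M=(I-W^\top)^{-1}$, so that $\gamma=M_{yx}$. The matrix $M$ ranges over the set $\mathcal T$ of matrices that are unit lower triangular in some ordering of the variables.

**Lemma 1.** *For any zero-mean law of $v$ with covariance $S\succ0$, the effects of the models (2) that generate this law form the compact set*

$$\boxed{\Gamma(S)=\{M_{yx}: M\in\mathcal T,\ MM^\top\preceq S\}.} \tag{3}$$

*If the law is Gaussian, the models can be taken jointly Gaussian.*

*Proof.* Under (2), $S=M(I+\operatorname{Cov}[u])M^\top\succeq MM^\top$. Conversely, suppose that $MM^\top\preceq S$. Let $e=M^\top S^{-1}v+\nu$, where $\nu$ is an independent Gaussian vector with covariance $I-M^\top S^{-1}M\succeq0$. Then $\operatorname{Cov}[e]=I$ and $\operatorname{Cov}[v,e]=M$, so $u=M^{-1}v-e$ is uncorrelated with $e$. The feasible matrices form a closed and bounded set. ∎

Note that $S\preceq S'$ implies $\Gamma(S)\subseteq\Gamma(S')$. The empty set is assigned diameter zero. Our task is to compute an interval that contains $\Gamma(S)$ and has length comparable to $\Delta(S)$.

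## 3 Results

Section 3.1 constructs the confidence interval. Its guarantees rest on a deterministic enclosure theorem, proved in Section 3.2. Section 3.3 gives the computational limits.

### 3.1 Construction of the Confidence Interval

We treat random variables as vectors with inner product $\langle a,b\rangle=\operatorname{Cov}[a,b]$. Let $V$ be the set of all variables. For $B\subseteq V$, let $P_B$ be the orthogonal projection onto the span of $v_B$, let $K^B=(S_{BB})^{-1}$, and write $B-j$ for $B\setminus\{j\}$. For $j\in B$ define

$$p_j^B=\sum_{i\in B}K^B_{ji}v_i,\qquad f_j^B=p_j^B/\|p_j^B\|.$$

Thus $p_j^B$ is the unique vector in the span of $v_B$ with $\langle p_j^B,v_i\rangle=\delta_{ij}$ for $i\in B$. It follows that

$$\langle p_i^B,p_j^B\rangle=K^B_{ij},\qquad P_Ap_j^B=p_j^A\quad (j\in A\subseteq B), \tag{4}$$

and that $P_B-P_{B-j}$ is the projection onto $f_j^B$. The residual variance of $v_j$ given $v_{B-j}$ is $1/K^B_{jj}$. The coefficient of $x$ in the regression of $y$ on $v_B$ is $\langle y,p_x^B\rangle$.

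Call $j$ *removable* from $B$ if $K^B_{jj}\le1$. Its *slack* is then $s_j^B=(1-K^B_{jj})^{1/2}$. By (4), $j$ remains removable from every subset of $B$ that contains it. A set is *reachable* if it can be obtained from $V$ by successive removals.

Given an ordering, let $B_j$ consist of $j$ and its predecessors. A *noise system* for the ordering is an orthonormal family $(e_j)_{j\in V}$, possibly in a larger space, such that $P_{B_j}e_j=p_j^{B_j}$ for all $j$. The private noises in (2) form a noise system. Conversely, any noise system gives a matrix $M_{ij}=\langle v_i,e_j\rangle$ in $\mathcal T$, and $MM^\top\preceq S$ by Bessel's inequality. Hence

$$\Gamma(S)=\{\langle y,e_x\rangle:\ (e_j)\text{ is a noise system}\}. \tag{5}$$

If $i$ is the last element of a set $A$ in the ordering, then $A\subseteq B_i$. Therefore

$$P_Ae_i=p_i^A,\quad\text{and $i$ is removable from $A$.} \tag{6}$$

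**Lemma 2.**

*(a) If $B$ and $B'$ are reachable, then $B\cap B'$ can be reached from $B$.*

*(b) There is a smallest reachable set $C$ containing $x$. Every maximal sequence of removals that spares $x$ ends at $C$.*

*(c) $\Gamma(S)\neq\emptyset$ if and only if $\emptyset$ is reachable. In that case every maximal sequence of removals ends at $\emptyset$, and $x$ is the only variable removable from $C$.*

*Proof.* For (a), intersect with $B$ each set in a removal sequence leading to $B'$. This is the usual antimatroid argument (Korte et al., 1991). Part (b) follows from (a).

If a noise system exists, then (6) shows that $\emptyset$ is reachable. If $\emptyset$ is reachable, the reversed removal order gives a factorization $S=MDM^\top$ with $M\in\mathcal T$ and diagonal $D\succeq I$. The rest of (c) follows from (a) and (b). ∎

The algorithm uses $C-x$ as control variables. It bounds the possible bias separately along each direction discarded on the way to $C$.

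> **Algorithm 1.** Input: $S\succ0$.
>
> 1. If $\emptyset$ is not reachable, return the empty set. Otherwise choose any removal sequence from $V$ to $C$, and put $s=s_x^C$.
> 2. For each step $t$ of this sequence, in which $j$ is removed from $B$:
>    - Set $A=B$. While some $i\in A\setminus\{x,j\}$ is removable from $A$ and satisfies $K^{A-i}_{jj}\ge K^B_{jj}/2$, remove it from $A$.
>    - Put $\varphi=f_j^A$, $\;a=(K^A_{jj}/K^B_{jj})^{1/2}$ and $b=(1-a^2)^{1/2}$.
>    - For each $i$ removable from $A$, put $\mu_i=s\,(1-\langle p_i^A,\varphi\rangle^2)^{1/2}$ if $i\ne x$, and $\mu_i=|\langle p_x^A,\varphi\rangle|$ if $i=x$.
>    - Put $f_t=f_j^B$ and $\tau_t=a\max_i\mu_i+sb$.
> 3. Return the interval $\mathcal I(S)$ with center $\langle y,p_x^C\rangle$ and radius $\sum_t\tau_t|\langle y,f_t\rangle|$.

Each removal updates $K$ by a Schur complement in $O(d^2)$ operations. There are $O(d^2)$ removals, so the total cost is $O(d^4)$.

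Now let $S_n$ be the empirical second-moment matrix. Assume that

$$\mathbb E[(w^\top v)^4]\le\kappa\,(w^\top Sw)^2\quad\text{for all }w\in\mathbb R^d, \tag{7}$$

with $\kappa$ known, and put $\delta_n=d\sqrt{\kappa/(\alpha n)}$. For Gaussian data one may instead take $\delta_n=3\big(\sqrt d+\sqrt{2\log(2/\alpha)}\big)/\sqrt n$. Define

$$\Gamma_{\alpha,n}=\mathcal I\big(S_n/(1-\delta_n)\big),$$

and let it be empty if $S_n$ is singular.

**Theorem 3.** *Assume (2) and (7), and let $\delta_n\le1/2$.*

*(a) With probability at least $1-\alpha$,*

$$\gamma\in\Gamma(S)\subseteq\Gamma_{\alpha,n}\qquad\text{and}\qquad|\Gamma_{\alpha,n}|\le 9d\,\Delta\big((1+4\delta_n)S\big).$$

*(b) Let $J$ be any interval based on $m$ observations that has coverage $1-\alpha$ in every Gaussian model (2). Under $\mathcal N(0,S)$, with probability at least $4/5-2\alpha$,*

$$|J|\ge\Delta\Big(\big(1+\tfrac1{2\sqrt{md}}\big)S\Big).$$

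*(c) At each fixed model with $u=0$, we have $|\Gamma_{\alpha,n}|=O_p(n^{-1/2})$.*

For Gaussian data and fixed $\alpha$, parts (a) and (b) give a comparison at every $S$. With $O(d^2m)$ observations, $\Gamma_{\alpha,n}$ is within a factor $9d$ of the length that any honest interval needs with $m$ observations.

*Proof.* (a) By (7) and the Cauchy–Schwarz inequality,

$$\mathbb E\|S^{-1/2}S_nS^{-1/2}-I\|_F^2\le\kappa d^2/n.$$

Markov's inequality gives $(1-\delta_n)S\preceq S_n\preceq(1+\delta_n)S$ with probability at least $1-\alpha$. For the Gaussian choice of $\delta_n$, use the fact that the singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). On this event,

$$S\preceq S_n/(1-\delta_n)\preceq(1+4\delta_n)S.$$

Apply Theorem 4 below and the monotonicity of $\Gamma$.

(b) Put $\delta=1/(2\sqrt{md})$ and $S'=(1+\delta)S$. By Lemma 1, under $\mathcal N(0,S')$ the interval $J$ contains both extreme points of $\Gamma(S')$ with probability at least $1-2\alpha$. The Kullback–Leibler divergence of $\mathcal N(0,S)$ from $\mathcal N(0,S')$ is

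$$\tfrac d2\big(\log(1+\delta)-\tfrac{\delta}{1+\delta}\big)\le d\delta^2/4.$$

By Pinsker's inequality, the laws of the two samples are within total variation distance $\delta\sqrt{md/8}<1/5$.

(c) We have $S_n/(1-\delta_n)\preceq(1+O_p(n^{-1/2}))S$. Apply Theorem 4 together with Lemma 10 in the supplementary material. ∎

### 3.2 Enclosure of the Compatible Effects

We now state the main result.

**Theorem 4.** *For every $S\succ0$ with $\Gamma(S)\ne\emptyset$,*

$$\Gamma(S)\subseteq\mathcal I(S)\qquad\text{and}\qquad|\mathcal I(S)|\le9d\,\Delta(S).$$

*For rational $S$, an interval with these properties is computable in polynomial time.*

Write $\Delta=\Delta(S)$ and $[w]=|\langle y,w\rangle|$. The proof shows that each term in the radius is matched, up to a constant, by a difference between two compatible effects. The following lemma, proved in the supplementary material, supplies these differences. Part (ii) comes from letting an observed variable act as a hidden confounder of other variables.

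**Lemma 5.** *Suppose $\Gamma(S)\neq\emptyset$. Let $B\ni x$ be reachable, and let $j\ne x$ be removable from $B$.*

*(i) $s\,s_j^B\,[f_j^B]\le\Delta/2$.*

*(ii) If $A\subseteq B$ is reachable and contains $x$ and $j$, then $s\,[P_{B-j}f_j^A]\le\Delta/2$.*

*(iii) If $x$ is also removable from $B$, then $g=|\langle p_x^B,f_j^B\rangle|$ satisfies $g\le s$ and $g\,[f_j^B]\le\Delta$.*

*Proof of Theorem 4.* Fix a step of the algorithm and use its notation, with $f=f_j^B$, $\mu=\max_i\mu_i$ and $\tau=a\mu+sb$. By (4) and the stopping rule,

$$P_Af=a\varphi,\qquad \|f-a\varphi\|=b,\qquad P_{B-j}\varphi=\varphi-af,\qquad a^2\ge\tfrac12. \tag{8}$$

*Inclusion.* Take any noise system. By (6) and Lemma 2, the last element of $C$ is $x$, and $P_Ce_x=p_x^C$. Thus $\xi=e_x-p_x^C$ has norm $s$ and is orthogonal to $v_C$.

Let $i$ be the last element of $A$. By (6), it is removable from $A$.

- If $i=x$, then $\langle\xi,\varphi\rangle=\langle p_x^A,\varphi\rangle$. Here we use (6) and the inclusion $C\subseteq A-j$, which gives $p_x^C\perp\varphi$.
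- If $i\neq x$, then $C\subseteq A-i$. So $e_i$ is orthogonal to $p_x^C$ as well as to $e_x$, and hence to $\xi$. It follows that $|\langle\xi,\varphi\rangle|\le s(1-\langle e_i,\varphi\rangle^2)^{1/2}$, and $\langle e_i,\varphi\rangle=\langle p_i^A,\varphi\rangle$ by (6).

In both cases $|\langle\xi,\varphi\rangle|\le\mu_i$, so (8) gives $|\langle\xi,f\rangle|\le\tau$. The vectors $f_t$ form an orthonormal basis of the orthogonal complement of $v_C$ in the span of $v$. Consequently

$$\langle y,e_x\rangle=\langle y,p_x^C\rangle+\sum_t\langle y,f_t\rangle\langle\xi,f_t\rangle\in\mathcal I(S).$$

*Length.* We first show that every $i$ removable from $A$ satisfies

$$\mu_i\le s\qquad\text{and}\qquad\mu_i[\varphi]\le\tfrac52\Delta. \tag{9}$$

For $i=x$, both claims follow from Lemma 5(iii). For $i\ne x$, the first is immediate.

For $i=j$ we have $\mu_j=s\,s_j^A$ and $(s_j^A)^2=1-a^2K_{jj}^B\ge b^2$. Lemma 5(i) therefore gives

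$$sb\,[\varphi]\le\mu_j[\varphi]\le\Delta/2. \tag{10}$$

Now let $i\notin\{x,j\}$, and put $\rho=\langle f_i^A,\varphi\rangle$. By (4), $K_{jj}^{A-i}=(1-\rho^2)K_{jj}^A$. Since the inner loop has stopped, $(1-b^2)(1-\rho^2)<1/2$. Hence $b>1/2$ or $|\rho|>1/2$. If $b>1/2$, then (10) gives $\mu_i[\varphi]\le s[\varphi]\le\Delta$.

Suppose that $|\rho|>1/2$. Put $r=(1-\rho^2)^{1/2}$, which is positive because $K^A\succ0$. The variables $i$ and $j$ can be removed in either order, and the directions of the second removals are

$$\psi=f_i^{A-j}=\frac{f_i^A-\rho\varphi}{r},\qquad \psi'=f_j^{A-i}=\frac{\varphi-\rho f_i^A}{r}.$$

Each second removal has squared slack at least $1-(1-\rho^2)>1/4$. So Lemma 5(i) gives $s[\psi]\le\Delta$ and $s[\psi']\le\Delta$. The identities

$$r\varphi=\psi'+\rho\psi,\qquad \rho\varphi=f_i^A-r\psi,$$

together with Lemma 5(i) for the removal of $i$ from $A$, then yield

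$$sr\,[\varphi]\le2\Delta,\qquad s\,s_i^A|\rho|\,[\varphi]\le\tfrac32\Delta.$$

Since $\mu_i^2=s^2(1-\rho^2K_{ii}^A)=s^2\big(r^2+\rho^2(s_i^A)^2\big)$, this proves (9).

It remains to pass from $\varphi$ back to $f$. By (8) and Lemma 5(ii), $s[\varphi-af]\le\Delta/2$. Combining this with (9) and (10),

$$a\mu[f]\le\mu[\varphi]+s[\varphi-af]\le3\Delta,$$

$$a\,sb\,[f]\le sb[\varphi]+sb[\varphi-af]\le\tfrac{1+b}{2}\Delta.$$

As $b\le 2^{-1/2}\le a$, we obtain $\tau[f]\le\big(3+\tfrac{1+\sqrt2}2\big)\Delta\le4.25\,\Delta$. There are fewer than $d$ steps, so $|\mathcal I(S)|\le8.5\,d\,\Delta$.

For rational $S$, all tests in the removal loops involve rationals of polynomial size. The radius is formed by sums, products and maxima of square roots of such rationals. Rounding it upward with relative error at most $1/20$ preserves both claims. ∎

**Corollary 6.** *In model (2), whether $\gamma$ is point identified can be decided from $S$ in $O(d^4)$ operations. When it is, $\gamma$ equals the regression coefficient of $y$ on $x$ with controls $C-x$, which is zero if $y\in C$.*

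*Proof.* By Theorem 4, $\Delta(S)=0$ exactly when $\mathcal I(S)$ is a single point. ∎

*Remark.* Known precedence relations can be imposed by declaring a variable removable only after its known successors have been removed. Removability still passes to subsets and (6) still holds, so the proof of Theorem 4 applies to the correspondingly smaller set of effects.

### 3.3 Computational Limits

With unlimited computation, one can use the convex hull of $\Gamma(S_n/(1-\delta_n))$ and replace $9d$ by $1$ in Theorem 3(a). The next result shows that almost the whole factor is forced by the restriction to polynomial time.

**Theorem 7.** *Fix $\eta\in(0,1)$.*

*(a) It is NP-hard to approximate $\Delta(S)$ within a factor $d^{1-\eta}$.*

*(b) Fix $\alpha<1/6$ and $\lambda\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no interval computable in randomized polynomial time has both of the following properties for all $d$, all $n\ge d^\lambda$ and all models (2) satisfying (7) with $\kappa=3$:*

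- *it covers $\gamma$ with probability at least $1-\alpha$;*
- *with probability at least $1-\alpha$, its length is at most $d^{1-\eta}\,\Delta\big((1+d^\lambda n^{-1/\lambda})S\big)$.*

*Proof.* For every $\eta'>0$, it is NP-hard to approximate the independence number $\iota(H)$ of an $N$-vertex graph within a factor $N^{1-\eta'}$ (Håstad, 1999; Zuckerman, 2007). Isolated vertices can be counted separately, so assume that there are none. Put $c=1/N$.

Take independent variables $x,g_1,\dots,g_N$ of variance $2$ and $\varepsilon_0,\dots,\varepsilon_N$ of variance $1$. Write $i\sim k$ for adjacency in $H$, and define

$$q_k=2\sum_{i\sim k}g_i+c\,g_k+\varepsilon_k,\qquad y=2\sum_{k=1}^N\Big(q_k-2\sum_{i\sim k}g_i-c\,g_k\Big)+\varepsilon_0. \tag{11}$$

This is a model (2) for the $d=2N+2$ variables $(x,y,g,q)$, and its covariance $S_H$ is rational. Lemma 11 in the supplementary material shows that

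$$c\,\iota(H)\le\Delta\big((1+\delta)S_H\big)\le22\,c\,\iota(H)\qquad\text{for }0\le\delta\le N^{-4}. \tag{12}$$

Since $22d^{1-\eta}\le N^{1-\eta/2}$ for large $N$, part (a) follows.

For (b), let each $\varepsilon_k$ be a random sign, and let $x$ and each $g_i$ be a sum of two random signs. Then (7) holds with $\kappa=3$, and the model can be sampled exactly. Choose $n\ge d^\lambda$, polynomial in $N$, with $d^\lambda n^{-1/\lambda}\le N^{-4}$.

By Lemma 1, each extreme point of $\Gamma(S_H)$ is the effect in some model with the same observed law. So, with probability at least $1-3\alpha>1/2$, the interval covers both points and obeys the length bound. By (12), its length divided by $c$ then approximates $\iota(H)$ within a factor $22d^{1-\eta}$. ∎

One might expect that excluding hidden confounders would simplify the computation. Let $\Gamma_0(S)$ be the set of compatible effects when $\operatorname{Cov}[u]$ is required to be diagonal.

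**Theorem 8.** *For every $\eta\in(0,1)$, it is NP-hard to approximate the diameter of $\Gamma_0(S)$ within a factor $2^{d^{1-\eta}}$, even when $I\preceq S\preceq3I$. The same holds for the range of the regression coefficient of $y$ on $x$ over all sets of controls contained in $z$.*

The proof is in the supplementary material. The theorem concerns relative error, and the coefficients in its hard instances are exponentially small. It shows that Theorem 4 depends on the additional models that hidden confounding makes available.

*Remark.* Theorems 4 and 7(a) also apply to direct effects under selection. Suppose that $v\sim\mathcal N(0,MM^\top)$ and that units are retained with an unknown log-concave probability $\pi(v)$. By the variance inequality of Brascamp and Lieb (1976), the retained units have covariance $S\preceq MM^\top$. Every such $S\succ0$ arises, from $\pi(v)=\exp\{-v^\top(S^{-1}-(MM^\top)^{-1})v/2\}$. The constraint is equivalent to $(I-W)(I-W)^\top\preceq S^{-1}$. Thus the values of $W_{xy}$ compatible with $S$ form the set $-\Gamma(S^{-1})$, with $x$ and $y$ interchanged.

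## 4 Illustrations

Both illustrations are calculations with population covariances.

### 4.1 A Collider and a Hidden Cause

In model (1), only $z_1$ is removable from $V$. This step contributes nothing, because its direction is orthogonal to $y$. For $B=\{x,y,z_2\}$,

$$K^B_{xx}=K^B_{yy}=\frac{1+\theta}{1+2\theta},\qquad K^B_{xy}=-\frac{\theta}{1+2\theta},\qquad K^B_{z_2z_2}>1.$$

Removing $y$ gives $C=\{x,z_2\}$ and $s^2=\theta/(1+\theta)$. The algorithm thus controls for $z_2$ and leaves out the collider.

At the step that removes $y$, we have $A=B$ and $\mu_x=\mu_y=\theta/\sqrt{(1+\theta)(1+2\theta)}$. The center and the radius both equal $\theta/(1+\theta)$. By Lemma 5(i), no shorter interval contains $\Gamma(S)$.

### 4.2 One Ordering is Not Enough

Let $x$ and $z$ be independent with variance $2$, and let $y=z/2+e_y$. Both $(x,z,y)$ and $(x,y,z)$ are feasible orderings. The first permits $|\gamma|\le 1/\sqrt8\approx0.35$, while the second permits $|\gamma|\le1/2$. A sensitivity analysis based on the first would therefore miss compatible effects.

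Algorithm 1 returns radius $1/2$ if it removes $z$ first, and approximately $1.10$ if it removes $y$ first. The output depends on this choice, but either interval covers both orderings.

## 5 Conclusion

For acyclic linear models with known noise floors, the effects compatible with an unknown graph and unrestricted hidden confounding can be enclosed in polynomial time at a loss linear in the dimension. No smaller power of the dimension is possible unless $\mathrm P=\mathrm{NP}$. Under a kurtosis bound, the enclosure gives confidence intervals with finite-sample coverage for the true effect.

The guarantee is relative to $\Delta(S)$, which can be large when the floors lie far below the residual variances. We have not shown that the $O(d^2)$ overhead in sample size in Theorem 3 is necessary. It also remains open whether restrictions such as bounded degree permit a constant approximation factor.

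## 6 Supplementary Material

### 6.1 Lemmas and proofs

The first lemma constructs compatible models for one ordering. It is an elementary completion of a triangular contraction, in the spirit of Parrott (1978).

**Lemma 9.** *Suppose $\Gamma(S)\ne\emptyset$. Let $V=U_0\supset\dots\supset U_r=U$ be a removal sequence with directions $f_t$ and slacks $s_t$, and let $x$ be removable from $U$. If real numbers $k_t$ satisfy*

$$k_t^2\le s_t^2\,T_t\quad(1\le t\le r),\qquad\text{where }T_t=1-\sum_{l>t}k_l^2, \tag{13}$$

*then both numbers $\langle y,p_x^U\rangle\pm s_x^U\sum_tk_t\langle y,f_t\rangle$ belong to $\Gamma(S)$.*

*Proof.* Since $s_t<1$, backward induction gives $T_t>0$ for $0\le t\le r$. Take orthonormal vectors $\nu_0$ and $(\nu_j)_{j\ne x}$ orthogonal to the span of $v$. Put

$$\zeta=\sum_tk_tf_t+\sqrt{T_0}\,\nu_0,\qquad e_x=p_x^U+s_x^U\zeta.$$

Both are unit vectors, and $\zeta\perp v_U$.

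Let $j$ be the variable removed at step $t$. Its residual given $v_{U_t}$ is $f_t/(1-s_t^2)^{1/2}$. The residual of $\zeta$ given $v_{U_t}$ has squared norm $T_t$ and inner product $k_t$ with $f_t$. Therefore

$$\operatorname{dist}^2\big(v_j,\operatorname{span}(v_{U_t},\zeta)\big)=\frac{1-k_t^2/T_t}{1-s_t^2}, \tag{14}$$

which is at least $1$ by (13).

Extend the removal sequence by removing $x$ and continuing to $\emptyset$, and order the variables in reverse. For $j\ne x$, let $r_j$ be the residual of $v_j$ given its predecessors, and also given $\zeta$ if $j$ comes after $x$. These residuals have norm at least $1$. They are orthogonal to each other and to $e_x$. Hence

$$e_j=r_j/\|r_j\|^2+(1-\|r_j\|^{-2})^{1/2}\nu_j\qquad(j\ne x)$$

completes $e_x$ to a noise system. Apply (5), and repeat with $-k$ in place of $k$. ∎

*Proof of Lemma 5.* (i) By Lemma 2, some removal sequence from $V$ to $C$ contains the step $B\to B-j$. Apply Lemma 9 with $k_t=s_j^B$ at this step and $k_t=0$ elsewhere.

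(ii) Take a removal sequence $B=A_0\supset\dots\supset A_m=A$. Then $A_0-j\supset\dots\supset A_m-j$ is also a removal sequence. Extend this segment at both ends to a sequence from $V$ to $C$. Put $\zeta=f_j^A$. Let $k_t=\langle\zeta,f_t\rangle$ on the segment, and let $k_t=0$ elsewhere. Since $P_{A-j}\zeta=0$,

$$\sum_tk_tf_t=P_{B-j}\zeta.$$

Consider the step $t$ that removes a variable $i$ and leaves $A_l-j$. The vectors $v_{A_l-j}$ and $\zeta$ together span the same space as $v_{A_l}$. In particular, $T_t=1-\|P_{A_l-j}\zeta\|^2$ is positive. The calculation in (14) gives

$$\frac{1-k_t^2/T_t}{1-s_t^2}=\operatorname{dist}^2(v_i,\operatorname{span}v_{A_l})\ge1,$$

because $i$ is removable from $A_{l-1}$. Thus (13) holds on the segment. It holds elsewhere because $k_t=0$ and $T_t\ge0$. Lemma 9 gives the claim.

(iii) By (4), $p_x^B-p_x^{B-j}=\pm gf_j^B$. Lemma 9 with $k=0$ shows that $\langle y,p_x^B\rangle$ and $\langle y,p_x^{B-j}\rangle$ both lie in $\Gamma(S)$, so $g[f_j^B]\le\Delta$. Since $C\subseteq B-j$,

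$$g^2=\|p_x^B\|^2-\|p_x^{B-j}\|^2\le1-\|p_x^C\|^2=s^2.\qquad∎$$

The next two lemmas describe $\Gamma((1+\delta)S)$ using variables $v$ of covariance $S$. Take a noise system for $\sqrt{1+\delta}\,v$ and multiply it by $\sqrt{1+\delta}$. This gives orthogonal vectors $e'_j$ with

$$\|e_j'\|^2=1+\delta,\qquad\langle e'_j,v_j\rangle=1,\qquad e_j'\perp\text{the predecessors of }j. \tag{15}$$

The corresponding effect is $\langle y,e_x'\rangle$.

**Lemma 10.** *If $u=0$, there is a $\delta_0>0$, depending on $S$, such that $\Delta((1+\delta)S)\le2\delta\sqrt{d\,S_{yy}}$ for $0\le\delta\le\delta_0$.*

*Proof.* Here $\det S=1$. The residual variances along a complete removal sequence are at least $1$ and have product $\det S$, so they all equal $1$. In particular $s=0$, and every noise system for $S$ has the same $e_x=p_x^C$.

Choose $\delta_0$ so that no $K_{jj}^B$ lies in $(1,1+\delta_0]$. The ordering of any system (15) is then feasible for $S$. Its successive residuals $r_j$ form a noise system for $S$, so $\langle y,r_x\rangle=\gamma$. Moreover, $\langle e_j',r_j\rangle=1$ and $\|e'_j-r_j\|^2=\delta$.

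If $j$ precedes $x$, then $\langle e_x',r_j\rangle=0$. If $j$ follows $x$, then

$$|\langle e_x',r_j\rangle|=|\langle e_x'-r_x,\;r_j-e_j'\rangle|\le\delta.$$

Expanding $y$ in the orthonormal basis $(r_j)$ gives $|\langle y,e_x'\rangle-\gamma|\le\delta\sqrt{d\,S_{yy}}$. ∎

### 6.2 Hard instances

**Lemma 11.** *If $H$ has $N\ge2$ vertices, none of them isolated, then model (11) satisfies (12).*

*Proof.* Note that $y=2\sum_{k\ge1}\varepsilon_k+\varepsilon_0$ and $c\le1/2$.

*Lower bound.* By monotonicity we may take $\delta=0$. Let $F$ be a maximum independent set. Remove the variables in the following order.

1. Remove $y$, and then the $q_k$ with $k\notin F$. Each has residual variance $1$.
2. Remove the $g_i$ with $i\in F$. Since $F$ is independent, $q_i$ is the only remaining child of $g_i$. The residual variance is therefore at least $(1/2+c^2)^{-1}>1$.
3. Remove the $q_i$ with $i\in F$. The residual is $\varepsilon_i+cg_i$, so $s_t^2=2c^2/(1+2c^2)\ge c^2$ and $\langle y,f_t\rangle=2/\sqrt{1+2c^2}\ge1$.
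4. Remove the other $g_i$, each with residual variance $2$.

Only $x$ remains, with slack $1/\sqrt2$. Take $k_t=c/\sqrt2$ in the third group and $k_t=0$ elsewhere. Then $T_t\ge1-Nc^2/2\ge3/4$, so (13) holds. Lemma 9 gives $\Delta(S_H)\ge c|F|$.

*Upper bound.* Take any system (15). Suppose that $j\neq x$ and that $r$ equals $v_j$ minus a linear combination of its predecessors. Then $\langle r,e'_j\rangle=1$, and Bessel's inequality gives

$$1+\langle r,e_x'\rangle^2\le(1+\delta)\|r\|^2. \tag{16}$$

In particular, $\|r\|^2>1/2$. This restricts the ordering in two ways.

First, $y$ follows every $g_i$ and $q_k$. Each of these variables has a coefficient of magnitude at least $2$ in the equation for $y$. If the last of them came after $y$, solving the equation for that variable would give an $r$ with $\|r\|^2\le1/4$.

Second, $q_k$ follows every $g_i$ with $i\sim k$. Otherwise, solving the equation of $q_k$ for the last such $g_i$ would give $\|r\|^2=(1+2c^2)/4\le3/8$.

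Let $F$ be the set of indices $k$ for which $g_k$ follows $q_k$. Adjacent $i,k\in F$ would force $g_i\prec q_k\prec g_k\prec q_i\prec g_i$. So $F$ is independent.

For $k=0$ and for $k\notin F$, inequality (16) with $r=\varepsilon_k$ gives $|\langle\varepsilon_k,e_x'\rangle|\le\sqrt\delta\le c/N$. For $k\in F$, using $r=\varepsilon_k+cg_k$ gives

$$|\langle\varepsilon_k,e_x'\rangle|\le\sqrt{\delta+2c^2(1+\delta)}+c\sqrt{2(1+\delta)}\le4c.$$

Hence $|\langle y,e_x'\rangle|\le(2N+1)c/N+8c|F|\le11\,c\,\iota(H)$. ∎

*Proof of Theorem 8.* We use the encoding of MAX-CUT from Alon and Naor (2006), and place many copies of it in series. Let $H$ have $N$ vertices, $m\ge1$ edges and maximum cut size $\omega$. Let $G$ be the $2m\times N$ matrix with one row for each orientation $(i,j)$ of each edge, having entries $+1$ in column $i$ and $-1$ in column $j$. Over sets $R$ of rows and $T$ of columns,

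$$\max_{R,T}|\mathbf 1_R^\top G\mathbf 1_T|=\omega.$$

Take hubs $h_0=x,h_1,\dots,h_k=y$. Between $h_{l-1}$ and $h_l$, place a copy of the rows and a copy of the columns. Join the rows to $h_{l-1}$ and the columns to $h_l$ with weight $1$, and join rows to columns with weights $G$. Let $Q$ be the resulting symmetric adjacency matrix. Its order is $d=kq+1$, where $q=2m+N+1$. Put

$$L=3k,\qquad\epsilon=d^{-(L+1)}/4,\qquad S=2(I-\epsilon Q).$$

Then $I\preceq S\preceq3I$, so all residual variances are at least $1$ in every ordering.

For a set $Z$ of controls, put $B=Z\cup\{x,y\}$. The regression coefficient of $y$ on $x$ is $\beta(Z)=-K^B_{xy}/K^B_{yy}$. With diagonal noise, an ordering gives the effect $\beta(Z)$ for the set $Z$ of predecessors of $x$, or zero if $y$ precedes $x$. Since $\beta(\emptyset)=0$, the set $\Gamma_0(S)$ consists exactly of the values $\beta(Z)$.

Expand $2K^B=\sum_{l\ge0}\epsilon^l(Q_{BB})^l$. No walk from $x$ to $y$ is shorter than $L$. If $B$ contains every hub, the walks of length $L$ contribute

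$$\epsilon^L\prod_{l=1}^k\mathbf 1_{R_l}^\top G\mathbf 1_{T_l},$$

where $R_l$ and $T_l$ are the rows and columns of copy $l$ that belong to $Z$. Otherwise they contribute zero. Longer walks contribute at most $2(\epsilon d)^{L+1}=\epsilon^L/2$ in absolute value. Also, $2K_{yy}^B\in[4/5,4/3]$. Thus $\max_Z|\beta(Z)|$ lies between $\epsilon^L\omega^k/4$ and $2\epsilon^L\omega^k$, and

$$\tfrac14\epsilon^L\omega^k\le\operatorname{diam}\Gamma_0(S)\le4\epsilon^L\omega^k.$$

For a given $\omega_0\in\{1,\dots,m\}$, it is NP-hard to distinguish $\omega\le\omega_0$ from $\omega\ge\omega_0+1$. The bounds on the diameter in these two cases are separated by a factor of at least $(1+1/m)^k/16\ge2^{k/m-4}$.

Choose $k=q^{\lceil3/\eta\rceil}$. Then $S$ has polynomial size, $d^{1-\eta}\le2k/q^2$ and $k/m\ge2k/q$. The separation therefore exceeds $2^{d^{1-\eta}}$. ∎
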